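# Adaptive Subgradient Methods for Strongly Convex Losses in an Unknown Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization on a compact domain in $\mathbb R^d$, with one subgradient per round, when the losses are strongly convex in a fixed but unknown Mahalanobis norm. If the subgradients have dual norm at most $L$, gradient descent with the correct preconditioner has regret about $\frac{L^2}{2}\log T$. Without that preconditioner, the standard full-matrix guarantee is $O(L^2d\log T)$. We show that the dimension need only enter additively.

Our methods build the proximal function from both the gradients and the iterates. The first requires no knowledge of curvature, gradient size or horizon. It matches the bound of the best preconditioner in hindsight with constant one, up to an additive term that depends on the metric and grows as $\log\log T$. The second is given $L$ and $T$, and attains regret $O(L^2(\log T+d))$ on every convex body, whatever the condition number. On the ball and the cube, we prove a lower bound of $\Omega(L^2(\log T+d/\log^2(2d)))$ for $T\ge2d^3$.

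## 1 Introduction

The AdaGrad algorithm of Duchi, Hazan and Singer (2010) chooses its proximal function from the data. For convex losses, its regret bound is an infimum over proximal functions chosen in hindsight. The result in that paper for strongly convex losses (Theorem 13) has no such property. It needs the curvature $\lambda$ in advance and gives regret of order $(dG_\infty^2/\lambda)\log T$, where $G_\infty$ bounds the gradient entries. The authors also remark that the strongly convex analysis of primal-dual methods appears to resist adaptation.

This paper supplies the missing oracle inequality, using a primal-dual method. We also determine its cost in the dimension up to a factor $\log^2(2d)$.

### 1.1 The Adaptive Algorithm

In round $t$ the learner picks $x_t$ in a compact convex set $\mathcal X\subset\mathbb R^d$ and observes a subgradient $g_t$ of a convex loss $f_t$ at $x_t$. Its regret against $x^*\in\mathcal X$ is $R(T)=\sum_{t\le T}[f_t(x_t)-f_t(x^*)]$. Write $\|x\|_H^2=\langle x,Hx\rangle$. We call $H\succ0$ *valid* if, for all $t$ and all $u\in\mathcal X$,

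$$f_t(u)\ge f_t(x_t)+\langle g_t,u-x_t\rangle+\tfrac12\|u-x_t\|_H^2.\tag{1}$$

Given a valid $H$, gradient descent with step $H^{-1}g_t/t$ and projection in $\|\cdot\|_H$ has regret at most

$$B_T(H)=\frac12\sum_{t=1}^T\frac{\|g_t\|_{H^{-1}}^2}{t}\tag{2}$$

(Hazan, Agarwal and Kale, 2007). Our goal is to attain (2) for all valid $H$ at once. As with AdaGrad, the bound is evaluated on the subgradients that our algorithm receives.

Fix $V_0=\delta^2I$ with any $\delta>0$, and define

$$V_t(x)=V_0+\sum_{s\le t}(x_s-x)(x_s-x)^\top,\qquad N_t=\sum_{s\le t}h_sg_sg_s^\top,\qquad S_t=\sum_{s\le t}g_s.$$

The weight $h_t$ is the leverage of $x_t$ in an affine ridge regression on the iterates:

$$\bar x_t=\frac1t\sum_{s\le t}x_s,\quad y_t=x_t-\bar x_t,\quad C_t=V_t(\bar x_t),\quad \ell_t=y_t^\top C_t^{-1}y_t,\quad h_t=\frac1t+\ell_t.\tag{3}$$

Our basic update is

$$x_{t+1}\in\arg\min_{x\in\mathcal X}\Big\{\langle S_t,x\rangle+\operatorname{tr}\big[(N_t^{1/2}V_t(x)N_t^{1/2})^{1/2}\big]\Big\}.\tag{4}$$

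For fixed $H$, $d$ and $\delta$, and bounded subgradients, its regret is at most $B_T(H)+O(\log\log T)$. A modified update makes the additive term uniform in $H$.

Let $\mathcal F(H,L)$ be the class of losses whose reported subgradient, at every point of $\mathcal X$, satisfies (1) and $\|g\|_{H^{-1}}\le L$. Theorem 10 yields the following.

**Corollary 1** *Let $\mathcal X$ have nonempty interior. There is a deterministic algorithm, given only $\mathcal X$, $L$ and $T$, such that for every $H\succ0$ and every loss sequence in $\mathcal F(H,L)$,*

$$R(T)\le L^2\Big(\sqrt{\tfrac12(1+\log T)}+4\sqrt d\Big)^2.$$

The leading term $\frac{L^2}{2}\log T$ is optimal even when $H$ is known (Proposition 12). The additive term cannot be reduced below order $L^2d/\log^2(2d)$ (Theorem 13).

### 1.2 Improvement and Motivating Examples

**Diagonal adaptation.** Let $\mathcal X=[-1,1]^d$, and let $f_t$ be the hinge loss plus $\frac12\sum_i\lambda_ix_i^2$. Suppose that binary feature $i$ appears with probability $p_i=i^{-\alpha}$, where $\alpha>2$, and that $\lambda_i=\sqrt{p_i}$. For $H=\operatorname{diag}(\lambda)$,

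$$\mathbb E\|g_t\|_{H^{-1}}^2\le2\sum_i(p_i/\lambda_i+\lambda_i)=O(1).$$

The coefficient of $\log T$ in Theorem 7 is therefore independent of $d$, although its additive term is not. Bounds based on scalar curvature have a coefficient of order $d^{\alpha/2}$.

**Full matrix adaptation.** Let $\mathcal X$ be the unit ball and $f_t(x)=\frac12\|x-z_t\|_H^2$, where $z_t\in\mathcal X$ and $H$ is an unknown matrix with spectrum in $[1/\kappa,1]$. Scalar curvature gives the guarantee $O(\kappa\log T)$, and exp-concavity gives $O(d\log T)$. Corollary 1 gives $O(\log T+d)$.

### 1.3 Framework and Outline of Results

We allow a known closed convex regularizer $\varphi$, finite on $\mathcal X$. We write $R_\varphi(T)$ for the regret on the losses $f_t+\varphi$. The linearized regret is

$$\bar R_t(u)=\sum_{s\le t}\big[\langle g_s,x_s-u\rangle+\varphi(x_s)-\varphi(u)\big].$$

For every valid $H$,

$$R_\varphi(T)\le\bar R_T(x^*)-\frac12\sum_{t\le T}\|x_t-x^*\|_H^2.\tag{5}$$

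We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms. We set $\Lambda=1+\log T$ and $C_0=V_0$. Since $V_t(u)=C_t+t(u-\bar x_t)(u-\bar x_t)^\top$,

$$V_t(u)\succeq C_t,\qquad C_t=V_{t-1}(\bar x_t)+y_ty_t^\top\succeq C_{t-1}+y_ty_t^\top.\tag{6}$$

Section 2 develops the common analysis. Sections 3 and 4 apply it to diagonal and full matrices. Section 5 removes the dependence on the conditioning of $H$, and Section 6 proves the lower bounds.

### 1.4 Related Work

Losses in $\mathcal F(H,L)$ satisfy the exp-concavity inequality with parameter $1/L^2$. Online Newton Step (Hazan, Agarwal and Kale, 2007) and MetaGrad (van Erven and Koolen, 2016) therefore have regret of order $L^2d\log T$, and this order is optimal for general exp-concave losses. The adaptive regularization bounds of Gupta, Koren and Singer (2017) and Mukkamala and Hein (2017) for curved losses also multiply $\log T$ by $d$.

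Another line of work adapts to scalar curvature in a fixed norm. It includes Bartlett, Hazan and Rakhlin (2007), who observe the curvature, and Cutkosky and Orabona (2018), Wang, Lu and Zhang (2019) and Asgari (2026), who do not. These bounds can exceed (2) by the condition number of $H$. Aggregating a grid of metrics in the manner of Zhang et al. (2022) would take a number of learners exponential in $d^2$. The preprint *Revisiting Universal Online Convex Optimization* optimizes a scalar learning rate jointly with the decision. Our updates do so with a matrix.

In stochastic approximation, Lai and Robbins (1979) attained the optimal logarithmic cumulative cost with unknown curvature in one dimension. Polyak and Juditsky (1992) attained the optimal asymptotic estimation error in any dimension, under local smoothness. Our upper bounds concern arbitrary sequences of possibly nonsmooth losses.

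Several of our ingredients have precedents.

- Step sizes formed from both movements and gradients appear in Zeiler (2012), Li (2018) and Ivgi, Hinder and Carmon (2023).
- Leverage terms are standard in online regression (Azoury and Warmuth, 2001).
- Trace powers were used to remove logarithmic factors by Allen-Zhu, Liao and Orecchia (2015).
- Our lower bound uses the Rademacher–Menshov dyadic decomposition, and a concealing function in the spirit of Bubeck et al. (2019).

## 2 Adaptive Proximal Functions

We begin with a regret template. It allows the proximal function to have an auxiliary variable $P$, which is needed only in Section 5.

**Proposition 2** *Let $\mathcal P_0\supseteq\mathcal P_1\supseteq\cdots$ be convex sets, and let $\psi_t(x,P)$ be differentiable with $\psi_0\ge0$. Suppose that*

$$(x_t,P_t)\in\arg\min_{\mathcal X\times\mathcal P_{t-1}}\big\{\langle S_{t-1},x\rangle+t\varphi(x)+\psi_{t-1}(x,P)\big\}.\tag{7}$$

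*Let $\widehat\psi_{t-1}$ be the tangent plane of $\psi_{t-1}$ at $(x_t,P_t)$. If*

$$\psi_t(u,P)\ge\widehat\psi_{t-1}(u,P)+\langle g_t,x_t-u\rangle\quad\text{on }\mathcal X\times\mathcal P_t\tag{8}$$

*for every $t$, then $\bar R_T(u)\le\psi_T(u,P)$ on $\mathcal X\times\mathcal P_T$.*

**Proof:** Put $J_t(u,P)=\psi_t(u,P)-\bar R_t(u)$. By (8), on $\mathcal X\times\mathcal P_t$,

$$J_t(u,P)-J_{t-1}(x_t,P_t)\ge\widehat\psi_{t-1}(u,P)-\psi_{t-1}(x_t,P_t)+\langle S_{t-1},u-x_t\rangle+t\varphi(u)-t\varphi(x_t).$$

The right side is nonnegative by first-order optimality in (7). Induction gives $J_T(u,P)\ge J_0(x_1,P_1)\ge0$. ∎

For $V\succ0$ and $N\succeq0$, define $\Phi(V,N)=\operatorname{tr}[(V^{1/2}NV^{1/2})^{1/2}]$. Comparing nonzero eigenvalues shows that

$$\Phi(YY^\top,ZZ^\top)=\|Z^\top Y\|_*.\tag{9}$$

The next facts are standard. With $V=I$ they reduce to the hindsight calculation behind AdaGrad's square root.

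**Proposition 3** *We have*

$$\Phi(V,N)=\inf_{P\succ0}\tfrac12\big[\operatorname{tr}(P^{-1}V)+\operatorname{tr}(PN)\big].$$

*Moreover, $\nabla_V\Phi=A/2$ for a symmetric $A$ with $AVA=N$ and $\operatorname{tr}(AV)=\Phi(V,N)$.*

**Proof:** Let $Q=V^{1/2}P^{-1}V^{1/2}$ and $W=(V^{1/2}NV^{1/2})^{1/2}$. The bracket equals $2\operatorname{tr}W+\|Q^{1/2}-Q^{-1/2}W\|_F^2$. Taking $Q=W+\eta I$ with $\eta\downarrow0$ proves the formula.

If $N=0$, take $A=0$. Otherwise write $N=ZZ^\top$ with $Z$ of full column rank. Differentiating $\Phi=\operatorname{tr}[(Z^\top VZ)^{1/2}]$ gives $A=Z(Z^\top VZ)^{-1/2}Z^\top$, which has both properties. ∎

The following identity drives all of our upper bounds.

**Lemma 4** *Let $A$ be symmetric, $P\succ0$, $K=I-PA$ and $V=V_{t-1}(x_t)$. Then*

$$\begin{aligned}\tfrac12\operatorname{tr}(P^{-1}V_t(u))={}&\operatorname{tr}(AV)+t\langle Ay_t,u-x_t\rangle-\tfrac12\operatorname{tr}(PAVA)\\&+\tfrac t2\|x_t-u-Ky_t\|_{P^{-1}}^2+\tfrac12\operatorname{tr}(P^{-1}KC_tK^\top).\end{aligned}$$

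**Proof:** For any vectors $q$ and $e$, expanding the last square gives

$$\tfrac12\|q+e\|_{P^{-1}}^2=\langle Aq,q+e\rangle-\tfrac12\|Aq\|_P^2+\tfrac12\|e+Kq\|_{P^{-1}}^2.$$

Sum this over $q=x_s-x_t$, $s\le t$, with $e=x_t-u$. Add the same identity for each column $q$ of $V_0^{1/2}$, with $e=0$. Since $V_t(x_t)=V$ and $\sum_{s\le t}(x_s-x_t)=-ty_t$, the first two terms give the first line of the claim. In the last term, write $x_s-x_t=(x_s-\bar x_t)-y_t$. The cross terms sum to zero, which leaves the second line. ∎

We now show that the leverage weights give exactly the inequality that the template requires.

**Lemma 5** *The functions $\psi_t(x)=\Phi(V_t(x),N_t)$ are convex and differentiable. They satisfy (8) for arbitrary sequences $x_t$ and $g_t$.*

**Proof:** By (9), $\psi_t(x)$ is the nuclear norm of $N_t^{1/2}[V_0^{1/2},x_1-x,\dots,x_t-x]$, so it is convex. It is differentiable by Proposition 3.

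Take $A$ from Proposition 3 for the pair $(V,N_{t-1})$, where $V=V_{t-1}(x_t)$. Then $\nabla\psi_{t-1}(x_t)=A\sum_{s<t}(x_t-x_s)=tAy_t$. As $AVA=N_{t-1}$, Lemma 4 gives, for every $P\succ0$,

$$\begin{aligned}\tfrac12\operatorname{tr}(P^{-1}V_t(u))+\tfrac12\operatorname{tr}(PN_t)=\widehat\psi_{t-1}(u)&+\Big[\tfrac t2\|x_t-u-Ky_t\|_{P^{-1}}^2+\tfrac1{2t}\|g_t\|_P^2\Big]\\&+\Big[\tfrac12\|P^{-1/2}KC_t^{1/2}\|_F^2+\tfrac{\ell_t}2\|g_t\|_P^2\Big].\end{aligned}$$

The first bracket is at least $\langle g_t,x_t-u-Ky_t\rangle$. The second is at least

$$\|g_t\|_P\,\|P^{-1/2}KC_t^{1/2}\|_F\,\|C_t^{-1/2}y_t\|\ge\langle g_t,Ky_t\rangle.$$

Adding these bounds and taking the infimum over $P$ proves (8). ∎

It remains to compare the proximal function with the curvature of the losses.

**Lemma 6** *Let $\psi_t$ be as in Lemma 5, with $V_0=\delta^2I$. If $H\succ0$, $L>0$ and $\|g_t\|_{H^{-1}}\le L$ for all $t$, then*

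$$\psi_T(u)-\frac12\sum_{t\le T}\|x_t-u\|_H^2\le B_T(H)+\Gamma(H,L),$$

*where*

$$\Gamma(H,L)=\frac{\delta^2}2\operatorname{tr}H+L^2\log\det\Big(\frac{4L^2\Lambda}{\delta^2}H^{-1}\Big).$$

**Proof:** Let $\varepsilon=1/(2\Lambda)$, so that $(1-\varepsilon)^{-1}\le1+2\varepsilon\le2$. Apply Proposition 3 with $P^{-1}=(1-\varepsilon)H$ and use (6). The left side of the claim is at most

$$\frac{\delta^2}2\operatorname{tr}H+(1+2\varepsilon)B_T(H)+\sum_t\ell_t\|g_t\|_{H^{-1}}^2-\frac\varepsilon2\operatorname{tr}(HC_T).\tag{10}$$

By (6), $\det C_{t-1}\le(1-\ell_t)\det C_t$, so $\sum_t\ell_t\le\log\det(C_T/\delta^2)$. Applying $\log\det Z\le\operatorname{tr}Z-d$ to $Z=\varepsilon H^{1/2}C_TH^{1/2}/(2L^2)$ then gives

$$L^2\sum_t\ell_t-\frac\varepsilon2\operatorname{tr}(HC_T)\le L^2\log\det\Big(\frac{4L^2\Lambda}{\delta^2}H^{-1}\Big)-L^2d.\tag{11}$$

Finally, $2\varepsilon B_T(H)\le L^2/2\le L^2d$. ∎

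## 3 Diagonal Matrix Proximal Functions

The diagonal method applies the construction to each coordinate separately.

> **Algorithm 1 (diagonal matrices).** Input: $\delta>0$. Set $\psi_0=0$. For $t=1,2,\dots$:
>
> 1. Play $x_t\in\arg\min_{\mathcal X}\{\langle S_{t-1},x\rangle+t\varphi(x)+\psi_{t-1}(x)\}$ and receive $g_t$.
> 2. For each $i$, compute the scalars $h_{t,i}$, $N_{t,i}$ and $V_{t,i}(\cdot)$ of Section 1.1 from the $i$th coordinates alone.
> 3. Set $\psi_t(u)=\sum_i\sqrt{N_{t,i}V_{t,i}(u_i)}$.

**Theorem 7** *Let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ be valid, and let $G_i>0$ satisfy $|g_{t,i}|\le G_i$ for all $t\le T$. Algorithm 1, which is given none of these quantities, has*

$$R_\varphi(T)\le\frac12\sum_{t=1}^T\sum_{i=1}^d\frac{g_{t,i}^2}{\lambda_it}+\sum_{i=1}^d\Big[\frac{\delta^2\lambda_i}2+\frac{G_i^2}{\lambda_i}\log\frac{4G_i^2\Lambda}{\delta^2\lambda_i^2}\Big].$$

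**Proof:** Summing Lemma 5 over the coordinates gives (8). Hence $\bar R_T(x^*)\le\psi_T(x^*)$ by Proposition 2. Apply (5), and then Lemma 6 in each coordinate with $L^2=G_i^2/\lambda_i$. ∎

On a box with $\varphi=0$, the update takes $O(d)$ time. Suppress the coordinate index. If $S_t^2<tN_t$, then $x_{t+1}$ is the point

$$\bar x_t-S_t\sqrt{\frac{C_t}{t(tN_t-S_t^2)}}$$

clipped to the feasible interval. Otherwise we take an endpoint that minimizes $S_tx$.

## 4 Full Matrix Proximal Functions

The full-matrix method is the composite form of (4). It stores $O(d^2)$ numbers and solves one $d$-dimensional convex program per round.

> **Algorithm 2 (full matrices).** Input: $\delta>0$. Set $V_0=\delta^2I$ and $\psi_0=0$. For $t=1,2,\dots$:
>
> 1. Play $x_t\in\arg\min_{\mathcal X}\{\langle S_{t-1},x\rangle+t\varphi(x)+\psi_{t-1}(x)\}$ and receive $g_t$.
> 2. Compute $h_t$ by (3), and set $\psi_t(x)=\Phi(V_t(x),N_t)$.

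**Theorem 8** *For arbitrary convex losses, every $T$ and every $u\in\mathcal X$, Algorithm 2 satisfies*

$$\bar R_T(u)\le\inf_{H\succ0}\frac12\Big[\delta^2\operatorname{tr}H+\sum_{t\le T}\|x_t-u\|_H^2+\sum_{t\le T}h_t\|g_t\|_{H^{-1}}^2\Big].$$

*For every valid $H$ and every positive $L\ge\max_t\|g_t\|_{H^{-1}}$, it satisfies*

$$R_\varphi(T)\le B_T(H)+\Gamma(H,L).$$

**Proof:** The first bound follows from Proposition 2, Lemma 5 and Proposition 3. The second follows from (5) and Lemma 6. ∎

For example, if $L=\delta=1$ and the spectrum of $H$ lies in $[1/\kappa,1]$, the additive term is at most $d/2+d\log(4\kappa(1+\log T))$.

The weight $h_t$ is determined before $g_t$ is seen. In the stochastic setting, a second moment bound is therefore enough.

**Corollary 9** *Let $\varphi=0$, and fix $H\succ0$ and $\sigma>0$. Suppose that, given the past, the mean of $g_t$ satisfies (1) for a fixed convex function $f$, and that $\mathbb E[\|g_t\|_{H^{-1}}^2\mid\text{past}]\le\sigma^2$. Then Algorithm 2 has*

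$$\mathbb E\sum_{t\le T}[f(x_t)-f(x^*)]\le\frac{\sigma^2}2(1+\log T)+\Gamma(H,\sigma).$$

**Proof:** Inequality (5) holds in expectation, so the left side is at most the expectation of (10). Conditioning on the past replaces each $\|g_t\|_{H^{-1}}^2$ in (10) by at most $\sigma^2$. Inequality (11) uses no bound on the gradients, so we may conclude as in Lemma 6 with $L=\sigma$. ∎

## 5 Lowering the Regret for Ill-Conditioned Metrics

The logarithm in $\Gamma$ comes from the sum of the leverages $\ell_t$. To avoid it, we return to the weights $1/t$ and stabilize the metric with the penalty $\Phi(C_t,P^{-1})$. This penalty grows as the square root of the scatter of the iterates. The curvature term in (5) grows linearly, so it can absorb the penalty.

In this section, $V_0\succ0$ is any matrix with $\|x-x'\|_{V_0^{-1}}\le1$ for all $x,x'\in\mathcal X$.

> **Algorithm 3.** Input: $V_0$, $L>0$ and $T$. Set $G=\sqrt2L$ and $\rho=L^2/T$. In round $t$, choose $(x_t,P_t)$ by (7), where
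>
> $$\mathcal P_t=\{P:\ 0\prec P\preceq V_0/\rho,\ \ \|g_s\|_P\le G\text{ for all }s\le t\},$$
>
> $$\psi_t(x,P)=\frac12\operatorname{tr}(P^{-1}V_t(x))+\frac12\sum_{s\le t}\frac{\|g_s\|_P^2}s+2G\,\Phi(C_t,P^{-1}).$$

A minimizer exists because $\mathcal P_t$ is nonempty and bounded, and $\operatorname{tr}(P^{-1}V_0)$ diverges as $P$ becomes singular. The program is convex: the first term of $\psi_t$ is a matrix-fractional function, and the last is convex by Lemma 11 below.

**Theorem 10** *For every valid $H$ with $\max_t\|g_t\|_{H^{-1}}\le L$, Algorithm 3 satisfies*

$$R_\varphi(T)\le B_T(H)+6L\sqrt{d\,B_T(H)}+13L^2d+\tfrac12\operatorname{tr}(HV_0).$$

The proof needs a matrix inequality that holds however far apart two metrics are.

**Lemma 11** *Let $C,P,P'\succ0$ and $y^\top C^{-1}y\le1$. Put $\Omega(P)=\Phi(C,P^{-1})$ and*

$$D=\Omega(P)-\Omega(P')-\langle\nabla\Omega(P'),P-P'\rangle.$$

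*Then $D\ge0$, and*

$$\|(I-PP'^{-1})y\|_{P^{-1}}\le2\big[D+\Phi(C+yy^\top,P^{-1})-\Phi(C,P^{-1})\big].$$

**Proof:** Define

$$W=(C^{1/2}P^{-1}C^{1/2})^{1/2},\quad U=(C^{1/2}P'^{-1}C^{1/2})^{1/2},\quad a=C^{-1/2}y,\quad\gamma=a^\top Wa.$$

We have $\Omega(P)=\operatorname{tr}Z^{-1/2}$ for $Z=C^{-1/2}PC^{-1/2}$, and the gradient of $\operatorname{tr}Z^{-1/2}$ is $-\frac12Z^{-3/2}$. Hence

$$D=\operatorname{tr}W-\tfrac32\operatorname{tr}U+\tfrac12\operatorname{tr}(W^{-2}U^3)=D_1+D_2,$$

where

$$D_1=\|(W-U)W^{-1/2}\|_F^2,\qquad D_2=\tfrac12\|(I-W^{-1}U)U^{1/2}\|_F^2.$$

Indeed, the terms $\operatorname{tr}(W^{-1}U^2)$ cancel when the two squares are expanded. In particular, $D\ge0$.

The norm to be bounded equals $\|(W-W^{-1}U^2)a\|$. We split

$$W-W^{-1}U^2=(W-U)+(I-W^{-1}U)U.$$

The first part contributes $m=\|(W-U)a\|\le\sqrt{D_1\gamma}\le D_1+\gamma/4$. Since $\|a\|\le1$, we have $a^\top Ua\le\gamma+m$. The second part therefore contributes at most

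$$\sqrt{2D_2(\gamma+m)}\le2D_2+(\gamma+m)/4.$$

The total is at most $2D+\frac9{16}\gamma$.

On the other hand, $(I+aa^\top)^{1/2}\succeq I+(\sqrt2-1)aa^\top$. By (9),

$$\Phi(C+yy^\top,P^{-1})=\|W(I+aa^\top)^{1/2}\|_*\ge\operatorname{tr}\big[W(I+aa^\top)^{1/2}\big]\ge\Phi(C,P^{-1})+(\sqrt2-1)\gamma.$$

The claim follows because $2(\sqrt2-1)>9/16$. ∎

**Proof of Theorem 10:** We first verify (8). Fix $(u,P)\in\mathcal X\times\mathcal P_t$, and apply Lemma 4 with $A=P_t^{-1}$. The first line of that identity is the tangent plane of $\frac12\operatorname{tr}(P^{-1}V_{t-1}(u))$ at $(x_t,P_t)$. Let $D$ be as in Lemma 11, with $C=C_{t-1}$ and $P'=P_t$. Then

$$\begin{aligned}\psi_t(u,P)-\widehat\psi_{t-1}(u,P)\ge{}&\tfrac t2\|x_t-u-Ky_t\|_{P^{-1}}^2+\tfrac1{2t}\|g_t\|_P^2\\&+2G\big[D+\Phi(C_t,P^{-1})-\Phi(C_{t-1},P^{-1})\big].\end{aligned}$$

The first line on the right is at least $\langle g_t,x_t-u-Ky_t\rangle$.

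For the second line, $y_t\in\mathcal X-\mathcal X$ and $C_{t-1}\succeq V_0$, so Lemma 11 applies to $y_t$. Also, $\Phi$ is monotone in its first argument by Proposition 3. By (6), the second line is therefore at least $G\|Ky_t\|_{P^{-1}}$. This is at least $\langle g_t,Ky_t\rangle$, because $\|g_t\|_P\le G$. Thus (8) holds, and Proposition 2 gives $\bar R_T(x^*)\le\psi_T(x^*,P)$ for all $P\in\mathcal P_T$.

For $\varepsilon\in(0,\frac12]$, choose $P^{-1}=(1-\varepsilon)H+\rho V_0^{-1}$. Then $P\in\mathcal P_T$. Write $B=B_T(H)$ and $v=\operatorname{tr}(HV_T(x^*))$. Since $\rho\operatorname{tr}(V_0^{-1}V_T(x^*))\le\rho(d+T)\le2L^2d$,

$$\operatorname{tr}(P^{-1}V_T(x^*))\le(1-\varepsilon)v+2L^2d.$$

By Cauchy–Schwarz and (6),

$$\Phi(C_T,P^{-1})\le\sqrt{d\operatorname{tr}(P^{-1}C_T)}\le\sqrt{dv}+\sqrt2Ld.$$

Substituting into (5) gives

$$R_\varphi(T)\le(1+2\varepsilon)B+5L^2d+\tfrac12\operatorname{tr}(HV_0)+\big[2\sqrt2L\sqrt{dv}-\tfrac\varepsilon2v\big].$$

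The bracket is at most $4L^2d/\varepsilon$. Take $\varepsilon=\sqrt{2L^2d/B}$ if $B\ge8L^2d$, and $\varepsilon=\frac12$ otherwise. In both cases,

$$2\varepsilon B+4L^2d/\varepsilon\le6L\sqrt{dB}+8L^2d.\qquad∎$$

**Proof of Corollary 1:** Let $\{y:y^\top V_0^{-1}y\le1\}$ be the minimum-volume ellipsoid containing $\mathcal X-\mathcal X$. By John's theorem (John, 1948), $V_0=\sum_jc_jv_jv_j^\top$ with $v_j\in\mathcal X-\mathcal X$, $c_j\ge0$ and $\sum_jc_j=d$.

Take a loss in $\mathcal F(H,L)$ with subgradients $g,g'$ at $x,x'$. Adding the two instances of (1) gives

$$\|x-x'\|_H^2\le\langle g-g',x-x'\rangle\le2L\|x-x'\|_H.$$

Hence $\operatorname{tr}(HV_0)\le4L^2d$. Theorem 10 now gives $R(T)\le(\sqrt{B_T(H)}+4L\sqrt d)^2$, and $B_T(H)\le L^2\Lambda/2$. ∎

## 6 Lower Bounds

Both bounds in this section hold for randomized algorithms that know $L$ and $T$ and also observe $f_t(x_t)$. The losses are fixed before play begins.

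The optimality of the constant $\frac12$ for known curvature goes back to Abernethy et al. (2008). We include a short proof for our class of losses.

**Proposition 12** *Let $\mathcal X$ be the unit ball, $\eta\in(0,\frac12)$ and $H=\eta^2L^2I$. For every algorithm, there are losses in $\mathcal F(H,L)$ and a comparator with*

$$\mathbb E R(T)\ge(1-2\eta)\frac{L^2}2\log\Big(1+\frac{\eta^2T}{\pi^2}\Big).$$

**Proof:** Set $\lambda=\eta^2L^2$, $a=\eta(1-\eta)L^2$ and $r=\lambda/a<1$. Draw $m\in[-r,r]$ with density $r^{-1}\cos^2(\pi m/2r)$, and then draw independent signs $z_t$ with mean $m$. The losses $f_t(x)=\frac\lambda2\|x\|^2-az_t\langle e_1,x\rangle$ belong to $\mathcal F(H,L)$. Against $x^*=(m/r)e_1$, the expected regret in round $t$ is $\frac\lambda2\mathbb E\|x_t-x^*\|^2$.

The van Trees inequality (Gill and Levit, 1995) bounds Bayes squared error below by the reciprocal of the sum of the prior's Fisher information and the sample's expected Fisher information. These are $\pi^2/r^2$ and at most $(t-1)/(1-r^2)$. The expected regret in round $t$ is therefore at least

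$$\frac{a^2}{2\lambda}\cdot\frac{1-r^2}{t-1+\pi^2/\eta^2}=\frac{(1-2\eta)L^2/2}{t-1+\pi^2/\eta^2}.$$

Sum over $t$ and fix a realization. ∎

**Theorem 13** *Let $\mathcal X$ be a Euclidean ball or a cube in $\mathbb R^d$, let $L>0$, and let $T\ge2d^3$. For every algorithm, there are a matrix $H\succ0$ of condition number at most $2d$, losses in $\mathcal F(H,L)$ and a comparator such that*

$$\mathbb E R(T)\ge\frac{cL^2d}{\log^2(2d)},$$

*where $c>0$ is an absolute constant.*

The adversary plays a coin-tossing game in one coordinate at a time. It chooses a metric in which the undisclosed part of the comparator is always short, and losses whose gradients conceal that metric.

**Proof:** After translating and rescaling, $\mathcal X$ contains $\{\pm1\}^d$ and lies in the centered ball of radius $\sqrt d$. Multiplying the losses by a constant multiplies $H$, $L^2$ and the regret by that constant, so it suffices to treat one value of $L$. Let $n$ be the odd member of $\{d^2,d^2+1\}$, and set

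$$b=\lfloor\log_2d\rfloor+1,\quad r=4\sqrt{\log(2d)},\quad\theta=2+2r,\quad\lambda=\frac1{2\sqrt n(\theta^2+b)},\quad L^2=\frac{8b}\lambda.$$

Note that $\lambda\le1/(12d)$.

*The metric.* Divide the first $T_0=dn\le2d^3$ rounds into stages of length $n$, labeled $j=d,d-1,\dots,1$ in order of play. Draw independent uniform signs $\epsilon_t$. Let $\tau_j$ be the sign of their sum over stage $j$, and take $x^*=\tau$.

Write $\tau_J$ for $\tau$ with the coordinates outside $J$ set to zero. Define

$$M=\sum_J\tau_J\tau_J^\top,\qquad H=\lambda(2M)^{-1},\qquad w_j=\tau_{\{1,\dots,j\}},$$

where $J$ ranges over the dyadic intervals contained in $\{1,\dots,d\}$. There are $b$ interval lengths, so $I\preceq M\preceq2dI$ and $M_{jj}\le b$. Each prefix is a disjoint union of at most $b$ dyadic intervals. By Cauchy–Schwarz, $w_jw_j^\top\preceq bM$.

*The concealing functions.* Define

$$Q_j(z)=\min_{s\in\mathbb R}\Big\{\tfrac12\big(\|z-sw_j\|+\theta|s|\big)^2+\tfrac12\big(\|z-sw_j\|^2+bs^2\big)\Big\}.$$

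These functions have three properties.

1. *$Q_j$ is strongly convex with matrix $(2M)^{-1}$.* The minimum over $s$ of the second summand is $q(z)=\frac12z^\top(I+w_jw_j^\top/b)^{-1}z$. Subtracting $q$ from that summand leaves a positive semidefinite quadratic form in $(z,s)$. Hence $Q_j-q$ is a partial minimum of a jointly convex function, and is convex. Finally, $I+w_jw_j^\top/b\preceq2M$.

2. *We have $0\le Q_j(z)\le\|z\|^2$ and $Q_j(w_j)\le(\theta^2+b)/2$. Every $g\in\partial Q_j(z)$ has $\|g\|\le4\|z\|$.* The upper bounds on $Q_j$ follow from $s=0$ and $s=1$. The last claim follows because $\langle g,v\rangle\le\|z+v\|^2$ for all $v$.

3. *If $2|\langle z,w_j\rangle|\le\theta\|z\|$, then $Q_j(z)=\|z\|^2$ and $\partial Q_j(z)=\{2z\}$.* The subdifferential in $s$ at $s=0$ is $-2\langle z,w_j\rangle+\theta\|z\|[-1,1]$, which contains zero. Thus the convex function $Q_j$ touches its smooth majorant $\|\cdot\|^2$ at $z$.

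*The losses.* Put $p_j=\tau-w_j$, which depends only on the stages played before stage $j$. During stage $j$, use

$$f_t(x)=-\epsilon_t\langle e_j,x\rangle+\lambda Q_j(x-p_j),$$

and report subgradients of this function on $\mathbb R^d$. Property 1 gives (1). Since $\|x-p_j\|\le2\sqrt d$ on $\mathcal X$, property 2 gives

$$\|g\|_{H^{-1}}\le\sqrt{2/\lambda}\,\big(\sqrt b+8\lambda\sqrt d\sqrt{2d}\big)\le L.$$

So $f_t\in\mathcal F(H,L)$. After round $T_0$, use $f_t(x)=\frac12\|x-\tau\|_H^2$. This loss also belongs to $\mathcal F(H,L)$, and it contributes nonnegative regret.

*The coupling.* Run a second copy of the algorithm for $T_0$ rounds, with the same internal randomness, on the losses $-\epsilon_t\langle e_j,x\rangle+\lambda\|x-p_j\|^2$. During stage $j$, its iterate $x_t'$ is independent of $\epsilon_t$. The vector $z_t=x_t'-p_j$ is independent of $\tau_1,\dots,\tau_{j-1}$.

By Hoeffding's inequality and a union bound, with probability at least $1-2T_0(2d)^{-8}$, every round satisfies

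$$|\langle z_t,w_j\rangle|\le\|z_t\|+|\langle z_t,w_{j-1}\rangle|\le(1+r)\|z_t\|=\theta\|z_t\|/2.$$

On this event, property 3 and induction show that the two copies receive identical feedback, so $x_t=x_t'$. Off the event, the iterates differ by at most $2\sqrt d$. Writing $j(t)$ for the stage of round $t$, we obtain

$$\mathbb E\sum_{t\le T_0}\epsilon_t\langle e_{j(t)},x_t\rangle\le2\sqrt d\,T_0\cdot2T_0(2d)^{-8}\le\frac1{16}.$$

*The regret.* Since $Q_j\ge0$, the learner's expected loss in the first $T_0$ rounds is at least $-1/16$. A sum of $n$ uniform signs has expected absolute value at least $\sqrt{n/3}$, by Hölder's inequality applied to its second and fourth moments. Property 2 therefore gives

$$\mathbb E R(T)\ge d\Big(\sqrt{n/3}-\frac{n\lambda(\theta^2+b)}2\Big)-\frac1{16}\ge\frac{d\sqrt n}4=\frac{L^2d}{64\,b(\theta^2+b)}.$$

Both $b$ and $\theta^2$ are $O(\log(2d))$. Fixing a realization of the signs completes the proof. ∎

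## 7 Conclusions

A subgradient method can compete with the best metric of strong convexity in hindsight, with the optimal leading constant. On the ball, for $T\ge2d^3$, the minimax regret over all unknown metrics lies between constant multiples of

$$L^2\Big(\log T+\frac d{\log^2(2d)}\Big)\qquad\text{and}\qquad L^2(\log T+d).$$

This problem is therefore easier than general exp-concave optimization, where the product $d\log T$ is unavoidable.

Three questions remain open. The first is to close the gap of $\log^2(2d)$. The second is whether Corollary 1 can be attained without knowing $L$ and $T$, and without storing all past gradients as Algorithm 3 does. The third is whether the additive dimension term is necessary for independent, identically distributed losses, since our lower bound uses a sequence that changes over time.
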